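\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tH}{\widetilde H}
\newcommand{\tZ}{\widetilde Z}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\sech}{sech}

\title{Lucky Runs: How Often Greedy Search Finds an Extremal Graph on Its Own}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Add random edges to an empty graph on $n$ vertices, never creating a copy of a fixed graph $F$, until no further edge fits. We ask how likely this search is to end with the largest possible number of edges. For triangles we find the probability up to a factor $1+o(1)$: it is an explicit constant, depending on the parity of $n$, times $n^{7/2}(2e/n)^n$. For every non-bipartite $F$ with a color-critical edge it is $\exp(-\Theta(n\log^{(k)}n))$, where the number $k$ of iterations of the logarithm can be read off from $F$. For the four-cycle, with $n=q^2+q+1$ and $q$ a prime power, it is $\exp(-n^{5/4+o(1)})$. This search is the baseline in the PatternBoost experiments, and our results prove that it finds squares much harder than triangles.
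\end{abstract}

\section{Introduction}

This paper is about the simplest way to look for a graph with many edges and no copy of a fixed graph $F$. Call a non-edge \emph{closed} if adding it would create a copy of $F$, and \emph{open} otherwise. Starting from the empty graph on $[n]$, we add a uniformly random open pair until none is left. We write $G_{n,F}$ for the result.

Charton, Ellenberg, Wagner and Williamson~\cite{patternboost} measure their method, PatternBoost, against independent restarts of this search. With triangles forbidden and $n=20$, the best two of $40{,}000$ restarts had $99$ edges, one short of the optimum, and a single round of training a transformer closed the gap. With four-cycles forbidden and $n=33$, fifty million restarts got no further than $89$ edges out of $96$, and PatternBoost itself needed over a hundred million local searches to reach the optimum. Enough restarts would eventually succeed in both cases, so it is natural to ask how many are needed.

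\begin{question}
What is the probability $p(n,F)$ that $G_{n,F}$ has $\ex(n,F)$ edges, the maximum for an $F$-free graph on $n$ vertices?
\end{question}

One might expect to pay a constant factor for each edge of the target graph. But the search only has to be lucky until it can no longer go wrong. Say that a subgraph of a maximal $F$-free graph $G$ is a \emph{forcing seed} for $G$ if all non-edges of $G$ are closed in it. A run that builds a forcing seed gets the rest of $G$ for free. The cheapest forcing seeds turn out to be very lopsided, and they look nothing like a random sample of the edges of $G$.

For triangles we can give an asymptotic formula. Logarithms are natural, and all asymptotic statements refer to $n\to\infty$.

\begin{theorem}\label{thm:triangle}
Let $\theta_n=1$ for even $n$ and $\theta_n=2$ for odd $n$. Then
\[
p(n,K_3)=(1+o(1))\,\frac{\theta_n e^{\kappa}}{8\sqrt{2\pi}}\;n^{7/2}\Big(\frac{2e}{n}\Big)^{n},
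\qquad
\kappa=\frac{2\pi^2}{3}-2\int_0^\infty e^{-z\tanh(z/2)}\,dz\approx 3.69 .
\]
Conditioned on success, with probability $1-o(1)$ the search passes through a graph with two special vertices, in which every other vertex is adjacent to one of the two and has degree at most $10(\log n)^{3/2}$.
\end{theorem}

Next let $\chi(F)=r+1\ge3$, and call an edge $f$ \emph{critical} if $\chi(F-f)=r$. Simonovits~\cite{simonovits} proved that if $F$ has a critical edge and $n$ is large, then the only extremal graph is the Tur\'an graph, that is, the balanced complete $r$-partite graph. For a given $r$ the target is therefore always the same. The chance of hitting it, however, depends on $F$.

For an edge $f$ of a graph, let $B_j(f)$ be the set of vertices within distance $j$ of an end of $f$. The \emph{depth} of $f$ is the least $j$ such that the subgraph induced by $B_j(f)$ contains a cycle. A critical edge is not a bridge, so its depth is finite. The edges of a clique have depth $1$, and those of $C_{2k+1}$ have depth $k$. We write $\log^{(k)}$ for the $k$-fold iterated logarithm.

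\begin{theorem}\label{thm:critical}
Let $F$ be a non-bipartite graph with a critical edge, and let $k$ be the largest depth of a critical edge of $F$. Then
\[
p(n,F)=\exp\big(-\Theta(n\log^{(k)}n)\big).
\]
For odd cycles, $p(n,C_{2k+1})=\exp(-(1+o(1))\,n\log^{(k)}n)$. Moreover, for fixed $0<\gamma<1/4$, the probability that $G_{n,C_{2k+1}}$ has at least $\gamma n^2$ edges is $\exp(-\Theta(n\log^{(k)}n))$.
\end{theorem}

Extremal graphs without four-cycles have far fewer edges than Tur\'an graphs, yet they are much harder to find. F\"uredi~\cite{furedi} proved that $\ex(q^2+q+1,C_4)=\frac12q(q+1)^2$ for prime powers $q>13$, and we work at these orders.

\begin{theorem}\label{thm:square}
There are constants $c,C>0$ such that, if $q$ is a large prime power and $n=q^2+q+1$, then
\[
\exp\big(-Cn^{5/4}(\log n)^{3/2}\big)\le p(n,C_4)\le\exp\big(-cn^{5/4}\log n\big).
\]
For every large $n$, the same upper bound holds for the probability that $G_{n,C_4}$ has at least $\frac12n^{3/2}$ edges.
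\end{theorem}

\subsection*{Related works}

\emph{The $F$-free process} is the usual name for this search. It was proposed by Bollob\'as and Erd\H{o}s and first analyzed by Erd\H{o}s, Suen and Winkler~\cite{esw}. Following Bohman~\cite{bohman}, it was shown in~\cite{bk2,fgm} that a typical triangle-free run ends with $(\frac1{2\sqrt2}+o(1))n^{3/2}\sqrt{\log n}$ edges. For $C_4$ the typical order is $n^{4/3}(\log n)^{1/3}$~\cite{bk1,picollelli,warnke}. These works follow the process while it resembles a random graph, which the runs studied here cease to do almost at once. We take from this literature the standard description of the process by birth times. We know of no earlier estimates for $p(n,F)$.

\emph{Rare events in random graphs} are often caused by a few vertices of very large degree; see Harel, Mousset and Samotij~\cite{hms}. Closest to our setting, Chakraborty, van der Hofstad and den Hollander~\cite{chh} showed that a random graph of constant average degree has $m\gg\log n$ vertices in triangles with probability $\exp(-(\frac13+o(1))m\log m)$. Lemma~\ref{lem:depth} is a relative of their upper bound, and its proof uses the disjointness argument of Erd\H{o}s and Tetali~\cite{et}. Our iterated logarithms have the same source as the iterated exponentials that enumerate trees of bounded height~\cite{riordan}.

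\emph{Graphs without four-cycles} are handled here by adapting two familiar tools. Lemma~\ref{lem:paths} is a form of the expander mixing lemma~\cite{ac} that tolerates irregular degrees. Lemma~\ref{lem:count} recovers each neighborhood from a small fingerprint, an idea due to Kleitman and Winston~\cite{kw}. For the related problem of recovering a projective plane from few incidences, see Boros, Sz\H{o}nyi and Tichler~\cite{bst}.

\section{A problem with an exact answer: no triangles}\label{sec:triangle}

By Mantel's theorem, a run succeeds exactly when it ends in a balanced complete bipartite graph. Fix a partition $[n]=A\cup B$ with $a=|A|=\lfloor n/2\rfloor$ and $b=|B|=\lceil n/2\rceil$, and let $Z$ be the probability of ending in the complete bipartite graph with these sides. By Stirling's formula there are $(1+o(1))\theta_n2^n/\sqrt{2\pi n}$ such graphs on $[n]$. So our goal is to show that
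\begin{equation}\label{eq:goal}
Z=(1+o(1))\,\frac{e^\kappa}{8}\,n^4\Big(\frac en\Big)^n .
\end{equation}

\subsection*{Step 1: Write the probability as an expectation}

Give each pair $f$ an independent \emph{birth time} $T_f$, exponential with mean $1$. Inspect the pairs in order of birth, and accept those that are open when inspected. A closed pair stays closed, so this is the same search as before.

Call a pair \emph{internal} if it lies within one side, and \emph{crossing} otherwise. For an internal pair $xx'$ put
\[
\tau_{xx'}=\min_y\max(T_{xy},T_{x'y}),
\]
where $y$ runs over the other side. Until some internal pair is accepted, every crossing pair is accepted at birth. Hence we reach our target if and only if $T_f>\tau_f$ for every internal $f$. Integrating out the internal birth times gives
\[
Z=\EE\,e^{-H},\qquad H=\sum_{f\text{ internal}}\tau_f .
\]
From now on only the crossing birth times matter.

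Set $L=(\log n)^{3/2}$ and $t=L/n$, and let $\Gamma$ be the graph of crossing pairs born by time $t$. In this section, degrees and neighbors refer to $\Gamma$. It is convenient to stop the clock at time $t$, so we define
\[
\tH=\sum_{f\text{ internal}}\min(\tau_f,t),\qquad \tZ=\EE\,e^{-\tH}\ge Z,
\]
and let $\QQ$ be the probability measure with density $e^{-\tH}/\tZ$.

Fix one vertex on each side. With probability at least $(2n)^{-n}$, all $n-1$ crossing pairs at these two vertices are born by time $1/n$, and then $\tH\le n/2$. This gives the crude bound
\begin{equation}\label{eq:crude}
\tZ\ge(4n)^{-n}.
\end{equation}

\subsection*{Step 2: Show that every degree is tiny or huge}

Put $\Delta=n/\sqrt{\log n}$, and call a vertex a \emph{hub} if its degree exceeds $\Delta$.

\begin{lemma}\label{lem:hubs}
With $\QQ$-probability $1-o(1)$:
\begin{enumerate}
\item[(a)] $\tH\le2n\log n$;
\item[(b)] every vertex that is not a hub has degree at most $10L$;
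\item[(c)] there are $O(\sqrt{\log n})$ hubs, and their degrees sum to at most $n+\Delta/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:crude}, part (a) fails with $\QQ$-probability at most $(4n)^nn^{-2n}=o(1)$.

For (b), fix a vertex $x$, and let $\tH_x$ be the value of $\tH$ when all birth times at $x$ are replaced by $\infty$. Then $\tH_x$ is independent of those birth times, and $\EE e^{-\tH_x}\le\tZ$. If $x$ has degree $d$, the replacement changes at most $n+\binom d2$ terms of $\tH$, each by at most $t$. Therefore
\[
\QQ(\deg x=d)\le e^{L+d^2t/2}\,\PP(\deg x=d)\le e^L\Big(\frac{eL}{d}\,e^{dt/2}\Big)^d .
\]
For $10L\le d\le n^{3/4}$ the expression in parentheses is at most $e/10+o(1)<1/e$. For $n^{3/4}<d\le\Delta$ it is at most $eLn^{-3/4}n^{1/2}<1/e$. So (b) fails with $\QQ$-probability at most $n^2e^{-9L}=o(1)$.

For (c), let $K=\lceil2\sqrt{\log n}\rceil$ and $h=\lceil n+\Delta/3\rceil$. A set of $K$ vertices with degree sum above $n+\Delta/2$ meets at least $n+\Delta/2-K^2\ge h$ edges. By~\eqref{eq:crude}, such a set exists with $\QQ$-probability at most
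\[
(4n)^nn^K\binom{Kn}{h}t^h\le(4n)^nn^K\Big(\frac{eKL}n\Big)^h
=\exp\Big(-\tfrac13n\sqrt{\log n}+O(n\log\log n)\Big)=o(1).
\]
Since $K\Delta\ge2n$, the absence of such a set implies both claims in (c).
\end{proof}

\subsection*{Step 3: Find two stars}

For $u\in A$ and $v\in B$, let $\cD_{uv}$ be the event that $u$ is adjacent to all of $B\setminus\{v\}$, that $v$ is adjacent to all of $A\setminus\{u\}$, and that all other vertices have degree at most $10L$. These $ab$ events are disjoint. Note that we do not ask for the edge $uv$.

\begin{proposition}\label{prop:stars}
We have $\QQ\big(\bigcup_{u,v}\cD_{uv}\big)=1-o(1)$.
\end{proposition}

\begin{proof}
We first show that a very useful edge is unlikely to be missing. For $x$ and $v$ on opposite sides, call $(x,v)$ \emph{useful} if there are at least $n/3$ vertices $x'\ne x$ on the side of $x$ such that $T_{x'v}\le t/2$, and $x,x'$ have no common neighbor other than possibly $v$. This property does not depend on $T_{xv}$.

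Condition on all the other birth times, and suppose that $(x,v)$ is useful. Then $\tH$ is constant on $\{T_{xv}>t\}$, and it is smaller by at least $(n/3)(t/2)=L/6$ on $\{T_{xv}\le t/2\}$. The conditional $\QQ$-probability that $T_{xv}>t$ is thus at most $e^{-L/6}/\PP(T_{xv}\le t/2)\le ne^{-L/6}$. By a union bound, with $\QQ$-probability $1-o(1)$ every useful pair is an edge of $\Gamma$. We assume this, together with the conclusions of Lemma~\ref{lem:hubs}.

By (a), only $o(n^2)$ internal pairs have $\tau_f>t/2$. By (b), at most $100nL^2$ pairs have a common neighbor that is not a hub. So all but $o(n^2)$ internal pairs are joined to a common hub by time $t/2$. It follows that all but $o(n)$ vertices form such a pair with all but $o(n)$ vertices of their own side. Each of these vertices is adjacent to a hub, and by (c) only $o(n)$ of them are adjacent to two hubs.

Pick one of them in $A$ that is adjacent to exactly one hub $v$. Then $v$ is joined to $a-o(n)$ vertices by time $t/2$. In the same way, some hub $u\in A$ is joined to $b-o(n)$ vertices by time $t/2$. By (c), the degrees of all other hubs sum to $o(n)$.

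If $x\in A$ is not a hub, then at most $100L^2+o(n)$ vertices share with $x$ a neighbor other than $v$. So $(x,v)$ is useful, and hence is an edge. Likewise every non-hub in $B$ is adjacent to $u$. Now $\deg u+\deg v\ge n-O(\sqrt{\log n})$, and (c) leaves no room for a third hub. Thus $\cD_{uv}$ holds.
\end{proof}

\subsection*{Step 4: Weigh a single star}

The contribution of one star can be computed exactly.

\begin{lemma}\label{lem:star}
Let $X_1,\dots,X_m$ be independent exponentials with mean $1$, and let $w=\exp(-\sum_{i<j}\max(X_i,X_j))$. Then $\EE w=1/(2m-1)!!$. Under the measure with density $w/\EE w$, the mean of $\max_iX_i$ is $O(m^{-1}\log m)$, and with probability $1-\exp(-\Omega(m^{1/4}))$ the function $N(s)=\#\{i:X_i\le s\}$ satisfies
\begin{equation}\label{eq:tanh}
\sup_{s\ge0}\big|N(s)/m-\tanh(ms/2)\big|=O(m^{-1/8}).
\end{equation}
\end{lemma}

\begin{proof}
Let $X_{(1)}<\dots<X_{(m)}$ be the sorted values, put $X_{(0)}=0$, and let $g_j=X_{(j+1)}-X_{(j)}$. Then
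\[
\sum_iX_i+\sum_{i<j}\max(X_i,X_j)=\sum_{j=0}^{m-1}\lambda_jg_j,
\]
where $\lambda_j=m-j+\binom m2-\binom j2=\frac12(m-j)(m+j+1)$. Hence
\[
\EE w=\frac{m!}{\prod_j\lambda_j}=\frac{2^mm!}{(2m)!}=\frac1{(2m-1)!!},
\]
and under the new measure the $g_j$ are independent exponentials with rates $\lambda_j$. In particular, $X_{(m)}$ has mean $\sum_j1/\lambda_j=O(m^{-1}\log m)$.

Let $j\le J=\lfloor m-m^{3/4}\rfloor$. Then $mX_{(j)}$ is a sum of $j$ independent exponentials, each with mean at most $2m^{-3/4}$. Its mean is
\[
\frac{2m}{2m+1}\sum_{i=0}^{j-1}\Big(\frac1{m-i}+\frac1{m+i+1}\Big)=\log\frac{m+j}{m-j}+O(m^{-3/4}).
\]
An exponential $\xi$ with mean $\beta$ satisfies $\EE e^{z(\xi-\beta)}\le e^{z^2\beta^2}$ when $|z\beta|\le1/2$. Taking $z=\pm m^{3/8}/8$, we see that $mX_{(j)}$ differs from its mean by more than $m^{-1/8}$ with probability at most $2\exp(-m^{1/4}/16)$. So, with the stated probability, $\tanh(mX_{(j)}/2)=j/m+O(m^{-1/8})$ for all $j\le J$. Both functions in~\eqref{eq:tanh} are nondecreasing and at most $1$, and~\eqref{eq:tanh} follows.
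\end{proof}

\subsection*{Step 5: Account for the other edges}

Fix $u\in A$ and $v\in B$, and put $A'=A\setminus\{u\}$ and $B'=B\setminus\{v\}$. Let
\[
H_0=\sum_{\{x,x'\}\subset A'}\max(T_{xv},T_{x'v})+\sum_{\{y,y'\}\subset B'}\max(T_{uy},T_{uy'}).
\]
The two sums involve disjoint sets of birth times, so Lemma~\ref{lem:star} gives
\[
Z_0:=\EE\,e^{-H_0}=\frac1{(2a-3)!!\,(2b-3)!!}.
\]
Let $\mu$ be the measure with density $e^{-H_0}/Z_0$. Under $\mu$ the two stars are independent and behave as in Lemma~\ref{lem:star}. All other birth times are still independent exponentials with mean $1$, independent of the stars.

The other edges matter in two ways. They close a few pairs in $A'$ before $v$ does, and they are responsible for closing the pairs $ux$ with $x\in A'$. To measure these effects, put $M_{xx'}=\min(t,\max(T_{xv},T_{x'v}))$ and
\[
R_A=\sum_{\{x,x'\}\subset A'}\big(M_{xx'}-\min(\tau_{xx'},t)\big),\qquad
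U_A=\sum_{x\in A'}\min(\tau_{ux},t).
\]
Define $R_B$ and $U_B$ symmetrically. On $\cD_{uv}$ we have
\begin{equation}\label{eq:split}
\tH=H_0-R_A-R_B+U_A+U_B .
\end{equation}

\begin{lemma}\label{lem:constant}
Both $\EE[e^{-\tH};\,\cD_{uv}]$ and $\EE[e^{-\tH};\,\cD_{uv}\cap\{H=\tH\}]$ equal $(1+o(1))e^\kappa Z_0$.
\end{lemma}

\begin{proof}
We work under $\mu$. Let $\Gamma'$ be the subgraph of $\Gamma$ between $A'$ and $B'$. A given vertex of $\Gamma'$ has degree at least $9L$ with probability at most $(e/9)^{9L}\le e^{-L}$, and it is isolated with probability at most $e^{-L/3}$. By Lemma~\ref{lem:star} and Markov's inequality, both stars are complete by time $t$ with probability $1-o(1)$. If they are, and $\Gamma'$ has no isolated vertex, then every $\tau_f$ is at most $t$. Therefore
\begin{equation}\label{eq:likely}
\mu\big(\cD_{uv}\cap\{H=\tH\}\big)=1-o(1).
\end{equation}

\emph{The term $U_A$.} With probability $1-o(1)$ we have $T_{uv}>t$, and then $U_A$ is the sum over $x\in A'$ of the variables $\min(t,\min_{y\in B'}\max(T_{uy},T_{xy}))$. Condition on the star at $u$, and suppose it satisfies~\eqref{eq:tanh} with $m=b-1$. The variables are then independent, lie in $[0,t]$, and have mean
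\[
\int_0^te^{-sN(s)}\,ds=\frac{1+o(1)}m\,I,\qquad I=\int_0^\infty e^{-z\tanh(z/2)}\,dz .
\]
Here we used $mt\to\infty$ and $tm^{7/8}\to0$. Their sum has variance at most $nt^2=o(1)$, so $U_A\to I$ in probability.

\emph{The term $R_A$.} For $y\in B'$ and $\{x,x'\}\subset A'$, put
\[
g_y(xx')=\max\big(0,\,M_{xx'}-\max(T_{xy},T_{x'y})\big),
\]
so that $R_A=\sum_{xx'}\max_yg_y(xx')$. We compare $R_A$ with
\[
R_A^*=\sum_{y\in B'}\min(R_y,100L^2t),\qquad\text{where } R_y=\sum_{xx'}g_y(xx').
\]
We have $g_y(xx')\le t$, and $g_y(xx')=0$ unless $y$ is adjacent to both $x$ and $x'$. So on $\cD_{uv}$ the truncation in $R_A^*$ has no effect, and $R_A^*-R_A$ lies between $0$ and $t$ times the number of four-cycles of $\Gamma'$. This upper bound has mean at most $n^4t^5=o(1)$. Hence $R_A^*-R_A\to0$ in probability.

Now condition on the star at $v$, and suppose it satisfies~\eqref{eq:tanh} with $m=a-1$. The $R_y$ are then independent, with mean
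\begin{align*}
\int_0^t(1-e^{-s})^2\left(\binom m2-\binom{N(s)}2\right)ds
&=\frac{1+o(1)}{2m}\int_0^{mt}z^2\sech^2(z/2)\,dz+O(m^{15/8}t^3)\\
&=\frac{\pi^2/3+o(1)}{m},
\end{align*}
because $\int_0^\infty z^2\sech^2(z/2)\,dz=2\pi^2/3$. Truncation changes this mean by at most $n^2te^{-L}=o(1/n)$. The terms of $R_A^*$ lie in $[0,100L^3/n]$. So Hoeffding's inequality and Lemma~\ref{lem:star} give, for every fixed $\delta>0$,
\begin{equation}\label{eq:tail}
\mu\big(|R_A^*-\pi^2/3|>\delta\big)\le\exp(-\Omega(n/L^6))+\exp(-\Omega(n^{1/4})).
\end{equation}

\emph{Passing to expectations.} The same statements hold with $A$ and $B$ exchanged. Together with~\eqref{eq:likely}, they show that
\[
W=\mathbf 1_{\cD_{uv}}\exp(R_A+R_B-U_A-U_B)\qquad\text{and}\qquad W\mathbf 1_{\{H=\tH\}}
\]
both tend to $e^{2\pi^2/3-2I}=e^\kappa$ in probability. Both are at most $\exp(R_A^*+R_B^*)$. This variable has bounded second moment, by~\eqref{eq:tail} and the deterministic bounds $R_A^*,R_B^*\le100L^3$. So the two expectations also tend to $e^\kappa$, and the lemma follows from~\eqref{eq:split}.
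\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:triangle}]
By Proposition~\ref{prop:stars},
\[
\sum_{u,v}\EE\big[e^{-\tH};\,\cD_{uv}\cap\{H=\tH\}\big]\le
\sum_{u,v}\EE\big[e^{-H};\,\cD_{uv}\big]\le Z\le\tZ=(1+o(1))\sum_{u,v}\EE\big[e^{-\tH};\,\cD_{uv}\big].
\]
By Lemma~\ref{lem:constant}, all these quantities equal $(1+o(1))\,ab\,e^\kappa Z_0$. Stirling's formula gives $(2a-1)!!\,(2b-1)!!=(2+o(1))(n/e)^n$, and $ab(2a-1)(2b-1)=(\frac14+o(1))n^4$. This proves~\eqref{eq:goal}.

Given that the run reaches our target, the crossing birth times have density $e^{-H}/Z$, and the graph built by time $t$ is $\Gamma$. The same chain of inequalities shows that one of the events $\cD_{uv}$ then holds with probability $1-o(1)$.
\end{proof}

\subsection*{Discussion}

A successful run is decided within its first $O(n(\log n)^{3/2})$ steps, a vanishing fraction of the whole. The factor $(2e/n)^n$ comes from choosing the sides and building two stars. Everything else the run does in that time changes the answer only by the constant $e^\kappa$.

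The formula should not be trusted for small $n$. At $n=20$ its main term is about $3\cdot10^{-7}$, whereas the neighboring score of $99$ appeared in~\cite{patternboost} with frequency $5\cdot10^{-5}$. This suggests that stars are not yet the main route to success at that size.

\section{Easier and harder problems}

We now turn to other forbidden graphs. Long odd cycles are easier for the search than triangles, because their forcing seeds can be built in layers. Squares are harder, because the target has no vertices of degree close to $n$ from which to build a seed.

\subsection{Graphs with a critical edge}

Let $F$ and $k$ be as in Theorem~\ref{thm:critical}, with $\chi(F)=r+1$. Write $\nu=|V(F)|$ and $\ell_j=\log^{(j)}n$. We continue to use birth times.

\subsubsection{A seed built in layers}

Fix a balanced partition $V_1,\dots,V_r$ of $[n]$, with internal and crossing pairs defined as before. Choose sets $S_0\subset S_1\subset\dots\subset S_k=[n]$ such that, for every $i$,
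\[
|S_0\cap V_i|=\nu,\qquad |S_j\cap V_i|=\lceil n/\ell_j\rceil\quad(1\le j<k).
\]
Consider the following conditions on the graph of crossing pairs born by time $1/n$.
\begin{itemize}
\item[$(E_1)$] Every crossing pair with one end in $S_0$ and the other in $S_1$ is an edge.
\item[$(E_j)$] For $2\le j\le k$: every vertex of $S_j$ has at least $\nu$ neighbors in $S_{j-1}\cap V_i$, for each class $V_i$ other than its own.
\end{itemize}

\begin{lemma}\label{lem:embed}
If $(E_1),\dots,(E_k)$ hold, then every internal pair is closed in this graph.
\end{lemma}

\begin{proof}
Let $x,x'\in V_i$, and let $f$ be a critical edge of depth $k$. In a proper $r$-coloring of $F-f$ the two ends of $f$ have the same color, which we may take to be $i$. We embed $F-f$, sending each vertex to the class of its color.

Send the ends of $f$ to $x$ and $x'$. The set $B_{k-1}(f)$ induces a tree in $F$, and we embed it from $f$ outwards. A vertex at distance $j$ from $f$, where $1\le j\le k-1$, goes to an unused vertex of $S_{k-j}$ adjacent to the image of its parent. There is one in the right class by $(E_{k-j+1})$. All remaining vertices of $F$ go to unused vertices of $S_0$. Each edge outside the tree now has one end in $S_0$ and the other in $S_1$, so it is present by $(E_1)$.
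\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:critical}]
Condition $(E_1)$ has probability at least $(2n)^{-r\nu|S_1|}$. For $j\ge2$, condition $(E_j)$ consists of at most $r|S_j|$ increasing events, each of probability $\Omega(\ell_{j-1}^{-\nu})$. By Harris's inequality, every $(E_j)$ therefore has probability at least $\exp(-O(|S_j|\ell_j))$. This is $e^{-O(n)}$ for $j<k$ and $e^{-O(n\ell_k)}$ for $j=k$. By the same inequality, all $k$ conditions hold with probability at least $e^{-O(n\ell_k)}$.

Independently, with probability at least $e^{-n/2}$ no internal pair is born by time $1/n$. If all this happens, the output is the Tur\'an graph by Lemma~\ref{lem:embed}. Thus $p(n,F)\ge e^{-O(n\ell_k)}$.

Now let $F=C_{2k+1}$. The case $k=1$ is covered by Theorem~\ref{thm:triangle}, so suppose $k\ge2$. Keep $(E_1),\dots,(E_{k-1})$, at a total cost of $e^{-O(n)}$. The embedding above then closes an internal pair as soon as its ends have distinct neighbors in $S_{k-1}$. Each vertex of $S_{k-1}$ already has $\nu$ neighbors there.

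In place of $(E_k)$ we ask, for each $x\notin S_{k-1}$, that the first crossing pair from $x$ to $S_{k-1}$ be born by time $1/n$ and the second by time $n^{-1/2}$. These events are independent of each other and of the conditions we kept, and each has probability $(1+o(1))/\ell_{k-1}$. Given all of them, the first neighbors are independent, each uniform on a set of size $\lceil n/\ell_{k-1}\rceil$. So with probability at least $1/2$, at most $n\ell_{k-1}$ pairs of vertices outside $S_{k-1}$ have the same first neighbor.

Those pairs are closed by time $n^{-1/2}$, and all other internal pairs by time $1/n$. The probability that no internal pair is born before its deadline is at least $\exp(-n/2-\sqrt n\,\ell_{k-1})$. Altogether,
\[
p(n,C_{2k+1})\ge e^{-O(n)}\,\ell_{k-1}^{-n}=\exp(-(1+o(1))n\ell_k).\qedhere
\]
\end{proof}

\subsubsection{Why nothing cheaper works}

A successful run must reject many pairs early on, and each rejected pair lies close to a cycle. The next lemma says that this is expensive. Put $s=\ell_k^2$, and let $\Gamma$ now be the graph of \emph{all} pairs born by time $s/n$. Set $c_1=1/8$, and $c_k=1$ for $k\ge2$.

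\begin{lemma}\label{lem:depth}
Fix $0<\epsilon<1$. With probability at least $1-\exp(-(c_k\epsilon-o(1))n\ell_k)$, some set of at most $\epsilon n$ vertices meets every edge that has depth at most $k$ in $\Gamma$.
\end{lemma}

\begin{proof}
Call a path or cycle \emph{short} if it has at most $g=2k+2$ edges. Let $\mathcal C$ be a maximal family of edge-disjoint short cycles of $\Gamma$. Let $\mathcal P$ be a maximal family of short paths of $\Gamma$, edge-disjoint from each other and from the members of $\mathcal C$, each of which joins the two ends of an edge of a cycle in $\mathcal C$. Let $W_1$ be the set of vertices on members of $\mathcal C\cup\mathcal P$, and let $W_{j+1}$ consist of $W_j$ and all its neighbors.

We claim that $W_k$ meets every edge $f$ of depth at most $k$. Form a spanning tree of $B_k(f)$ by taking $f$ and joining every other vertex to a neighbor closer to $f$. Some edge $yz$ inside $B_k(f)$ is not in the tree. The tree path $P$ from $y$ to $z$ has at most $2k+1$ edges, each with an end in $B_{k-1}(f)$. Suppose $P$ shares no edge with a member of $\mathcal C\cup\mathcal P$. Then $yz$ lies on a cycle of $\mathcal C$, by the maximality of $\mathcal C$, and $P$ could be added to $\mathcal P$, a contradiction. So $W_1$ meets $B_{k-1}(f)$, which proves the claim.

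Put $w_j=ns/\ell_j$ for $1\le j<k$, and $w_k=\epsilon n$. It remains to show that $|W_j|\le w_j$ for all $j$, with the stated probability.

Let $m=\lfloor w_1/(2g)\rfloor=n^{1-o(1)}$ and $\lambda=gs^g$. The expected number of short cycles is at most $\lambda$. For any fixed set of at most $gm\le n$ pairs, the expected number of short paths joining one of them is at most $n\sum_{i=1}^gn^{i-1}(s/n)^i\le\lambda$. Edge-disjoint subgraphs appear independently. So the probability that $\mathcal C$ or $\mathcal P$ has at least $m$ members is at most
\[
\frac{\lambda^m}{m!}+\sum_{i<m}\frac{\lambda^i}{i!}\cdot\frac{\lambda^m}{m!}\le\exp(-(1-o(1))m\log n).
\]
Outside this event, $|W_1|\le w_1$. For $k=1$ we have $m\log n=(1+o(1))\epsilon n\ell_1/8$, and for $k\ge2$ we have $m\log n=\Omega(n\ell_k^2)$.

Now let $1\le j<k$ and $h=\lceil w_{j+1}-w_j\rceil$. Note that $s=\ell_j^{o(1)}$ and $w_j/w_{j+1}=\ell_j^{-1+o(1)}$. The probability that some set of at most $w_j$ vertices has at least $h$ neighbors outside itself is at most
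\[
2^n\binom nh\Big(\frac{w_js}n\Big)^h\le2^n\Big(\frac{ew_js}h\Big)^h=\exp(-(1+o(1))w_{j+1}\ell_{j+1}),
\]
and $w_{j+1}\ell_{j+1}\ge\epsilon n\ell_k$. Outside this event, $|W_j|\le w_j$ implies $|W_{j+1}|\le w_{j+1}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:critical}]
For fixed $\delta>0$, the probability that $\Gamma$ has an independent set of at least $\delta n$ vertices is at most
\begin{equation}\label{eq:indep}
2^n\exp\left(-\binom{\lceil\delta n\rceil}2\frac sn\right)=\exp(-\Omega(n\ell_k^2)).
\end{equation}

Suppose the output is $r$-partite. A rejected edge $f$ of $\Gamma$ lies in a copy $F'\subset\Gamma$ of $F$ whose other edges were all accepted. Thus $f$ is critical in $F'$, so it has depth at most $k$ in $F'$, and hence in $\Gamma$. If a set $W$ as in Lemma~\ref{lem:depth} exists, then some class of the output has at least $(1-\epsilon)n/r$ vertices outside $W$. These vertices are independent in $\Gamma$, since an edge between them would have been rejected. Combining Lemma~\ref{lem:depth} with~\eqref{eq:indep} and letting $\epsilon\to1$, we get
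\[
p(n,F)\le\exp(-(c_k-o(1))n\ell_k).
\]
This gives the right order for every $F$, and the sharp constant for $C_{2k+1}$ when $k\ge2$. The sharp constant for $C_3$ follows from Theorem~\ref{thm:triangle}.

Finally, let $F=C_{2k+1}$, and suppose the output has at least $\gamma n^2$ edges. Some neighborhood in it has at least $2\gamma n$ vertices. This neighborhood contains no path on $2k$ vertices, so it is $2k$-colorable and contains an independent set of size at least $\gamma n/k$. Every edge of $F$ has depth $k$, so again every rejected edge of $\Gamma$ has depth at most $k$ in $\Gamma$. We conclude as before, with $\epsilon=\delta=\gamma/(2k)$.
\end{proof}

\subsection{No squares}

Write $D=\sqrt n$, and call a $C_4$-free graph on $[n]$ \emph{dense} if it has at least $\frac12D^3$ edges. A non-edge is now closed exactly when its ends are joined by a path with three edges.

\subsubsection{A seed in the polarity graph}

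Let $n=q^2+q+1$. The vertices of the polarity graph~\cite{ers} are the points of the projective plane over $\mathbb F_q$, and two distinct points are adjacent when their coordinate vectors are orthogonal. It is $C_4$-free and has $\frac12q(q+1)^2$ edges. For large $q$ it is therefore dense, and it is extremal by F\"uredi's theorem.

\begin{lemma}\label{lem:seed}
The polarity graph has a forcing seed with $O(n^{5/4}\sqrt{\log n})$ edges.
\end{lemma}

\begin{proof}
Let $v,x$ be distinct and non-adjacent. Each of the $q+1$ points $w$ on the line $x^\perp$ differs from $v$, so the lines $v^\perp$ and $w^\perp$ meet in a single point $z$. We have $z\ne x$, and $w$ is recovered from $z$ as $z^\perp\cap x^\perp$. Each of the coincidences $w=x$, $z=v$ and $z=w$ occurs for at most one $w$. So there are at least $q-2$ paths $vzwx$, with distinct $z$ and distinct $w$.

Mark each vertex and each edge independently with probability $\rho=\sqrt{3\log n/(q-2)}$. Let $S$ consist of the marked edges and all edges with a marked end. The path $vzwx$ lies in $S$ if the edge $vz$ and the vertex $w$ are marked. So $vx$ fails to be closed in $S$ with probability at most $(1-\rho^2)^{q-2}\le n^{-3}$. The expected number of edges of $S$ is $O(\rho n^{3/2})$. A union bound and Markov's inequality finish the proof.
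\end{proof}

If this seed has $m$ edges, then the search starts by adding exactly those edges with probability at least $n^{-2m}$. This proves the lower bound in Theorem~\ref{thm:square}.

\subsubsection{Smaller subgraphs close too little}

Let $G$ be any dense graph, with degrees $d(v)$ and adjacency matrix $A$. Let $M(v)$ be the set of vertices $w\ne v$ that have no common neighbor with $v$, and let $M$ be the symmetric $0$-$1$ matrix of this relation. Writing $J$ for the all-ones matrix, we have
\begin{equation}\label{eq:Asquared}
A^2=J-M+\operatorname{diag}(d(v)-1).
\end{equation}
Summing all entries gives $\sum_vd(v)^2+\sum_v|M(v)|=n^2+2e(G)-n$. Density and Reiman's bound $e(G)\le\frac n4(1+\sqrt{4n-3})$~\cite{reiman} give $D^3\le2e(G)\le D^3+n/2$. It follows that
\begin{equation}\label{eq:variance}
\sum_v(d(v)-D)^2+\sum_v|M(v)|\le2e(G)-n\le D^3 .
\end{equation}
Call $v$ \emph{heavy} if $d(v)>2D$. Then $d(v)\le2(d(v)-D)$, so
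\begin{equation}\label{eq:heavy}
\sum_{v\text{ heavy}}d(v)^2\le4D^3,\qquad
\sum_{v\text{ heavy}}d(v)\le2D^2,\qquad
\sum_{v\text{ heavy}}d(v)^3\le8D^{9/2},
\end{equation}
where the last two bounds follow from the first.

\begin{lemma}\label{lem:paths}
Let $\epsilon=10^{-3}$ and let $n$ be large. If $S$ is a subgraph of a dense graph $G$ and has at most $\epsilon n^{5/4}$ edges, then at most $n^2/8$ pairs are closed in $S$.
\end{lemma}

\begin{proof}
Let $h$ be the vector of degrees in $S$, so that $0\le h(v)\le d(v)$ and $\sum_vh(v)\le2\epsilon D^{5/2}$. The mean $\bar h$ of its entries is at most $2\epsilon D^{1/2}$. Counting by the middle edge, $S$ has at most $\frac12h^{\mathsf T}Ah$ paths with three edges.

We treat the heavy vertices separately, and use~\eqref{eq:variance} and~\eqref{eq:heavy}, to get
\begin{align*}
\|h\|^2\le\sum_vh(v)d(v)&\le4\epsilon D^{7/2}+4D^3\le5\epsilon D^{7/2},\\
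\sum_vh(v)^2d(v)&\le8\epsilon D^{9/2}+8D^{9/2},\\
\sum_vh(v)|M(v)|&\le2D\cdot D^3+n\cdot2D^2=4D^4 .
\end{align*}
Put $g=h-\bar h\mathbf 1$, so that $Jg=0$. Since $h$ and $M$ have nonnegative entries, we have $g(v)^2\le h(v)^2+\bar h^2$ and $-g^{\mathsf T}Mg\le2\bar h\,\mathbf 1^{\mathsf T}Mh$. By~\eqref{eq:Asquared},
\[
\|Ag\|^2\le\sum_v\big(h(v)^2+\bar h^2\big)d(v)+2\bar h\sum_vh(v)|M(v)|\le(8+24\epsilon)D^{9/2}+O(D^4)\le9D^{9/2}.
\]
Therefore
\[
h^{\mathsf T}Ah\le\|h\|\,\|Ag\|+\bar h\sum_vh(v)d(v)\le\big(3\sqrt{5\epsilon}+10\epsilon^2\big)D^4\le n^2/4.\qedhere
\]
\end{proof}

We also need to know that there are not too many possible targets. The following bound is proved in Appendix~\ref{app:count}.

\begin{lemma}\label{lem:count}
There are at most $\exp(O(n\log^3n))$ dense graphs on $[n]$.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:square}]
Fix a dense graph $G$. Suppose that the graph built so far lies in $G$ and has at most $\epsilon n^{5/4}$ edges. By Lemma~\ref{lem:paths}, at least $n^2/3$ pairs are open. So the next edge lies in $G$ with probability at most $3e(G)/n^2\le2/\sqrt n$. Hence
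\[
\PP(G_{n,C_4}=G)\le(2/\sqrt n)^{\lfloor\epsilon n^{5/4}\rfloor}.
\]
Summing over $G$ with Lemma~\ref{lem:count}, the output is dense with probability at most $\exp(-cn^{5/4}\log n)$. When $n=q^2+q+1$ for a large prime power $q$, every extremal graph is dense.
\end{proof}

\section{Concluding remarks}

We have estimated the expected number $1/p(n,F)$ of restarts that greedy search needs when nothing guides it. The proofs also say how much a guide would have to supply to make success certain. If $F$ is non-bipartite and has a critical edge, a starting graph with $O(n)$ well-chosen edges is enough, by Lemma~\ref{lem:embed}. The smallest forcing seed of the polarity graph has $n^{5/4+o(1)}$ edges, by Lemmas~\ref{lem:seed} and~\ref{lem:paths}. This agrees with the order of difficulty observed in~\cite{patternboost}, although our theorems concern the local search alone and say nothing about what a transformer can learn.

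Theorem~\ref{thm:square} falls short of the other two results in two respects. Its bounds on $\log p(n,C_4)$ differ by a factor of $\sqrt{\log n}$, and it estimates $p(n,C_4)$ only at the orders of the polarity graphs. A positive answer to the first part of the next question would remove the factor.

\begin{question}
Does the polarity graph have a forcing seed with $O(n^{5/4})$ edges? Is $p(n,C_4)=\exp(-n^{5/4+o(1)})$ for all $n$?
\end{question}

It would also be good to know the leading constant in Theorem~\ref{thm:critical} for general $F$, and how the cost of reaching $\gamma n^2$ edges without an odd cycle of given length depends on $\gamma$.

\appendix

\section{Counting dense graphs with no squares}\label{app:count}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
We show that every dense graph $G$ can be described with $O(n\log^3n)$ bits. We first set aside the irregular parts of $G$, and then recover the remaining neighborhoods one at a time from small samples.

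Call a vertex $v$ \emph{exceptional} if $d(v)<D/2$ or $|M(v)|>n/100$. By~\eqref{eq:variance} there are $O(D)$ exceptional vertices, and by~\eqref{eq:heavy} they meet $O(n)$ edges.

Let $(v,x)$ be an ordered pair of distinct, non-adjacent, non-exceptional vertices. Call it \emph{poor} if $|N(x)\cap M(v)|\ge D/4$, and \emph{rich} otherwise. Two neighborhoods share at most one vertex. So if we take any $j\le\lceil D/4\rceil$ poor pairs with the same first vertex $v$, we find
\[
|M(v)|\ge jD/4-\binom j2\ge jD/8 .
\]
As $|M(v)|\le n/100$, the value $j=\lceil D/4\rceil$ is impossible. Hence $v$ is the first vertex of at most $8|M(v)|/D$ poor pairs. By~\eqref{eq:variance} there are at most $8n$ poor pairs in total.

If $(v,x)$ is rich, there are at least $D/4$ vertices $w\in N(x)\setminus M(v)$. Each of them lies on a unique path $vzwx$. Different $w$ give different $z$, since $G$ has no four-cycle.

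Give the vertices independent uniform labels $\xi_v\in[0,1]$, and order them by label. Put
\[
\rho_v=\min\Big(1,\frac{12\log n}{D\xi_v}\Big),
\]
and form $R(v)$ by keeping each neighbor of $v$ independently with probability $\rho_v$. Since $\EE\rho_v=O(D^{-1}\log^2n)$, the expectation of $\sum_v|R(v)|$ is $O(n\log^2n)$.

Say that a path $vzwx$ is a \emph{witness} for $(v,x)$ if $z\in R(v)$ and $w$ comes before $v$. Given a value of $\xi_v$ with $\rho_v<1$, a rich pair $(v,x)$ has no witness with probability at most $(1-\xi_v\rho_v)^{D/4}\le n^{-3}$. We may therefore fix an outcome in which $\sum_v|R(v)|=O(n\log^2n)$ and every rich pair $(v,x)$ with $\rho_v<1$ has a witness.

Our description of $G$ consists of the order, the exceptional vertices and their edges, the poor pairs, the sets $R(v)$, and the set of vertices with $\rho_v=1$. It takes $O(n\log^3n)$ bits.

To decode, go through the vertices in order. If $v$ is exceptional or $\rho_v=1$, then $N(v)$ has been recorded. Otherwise consider any $x\ne v$. If $x$ is exceptional or $(v,x)$ is poor, we already know whether $vx$ is an edge. In the remaining case, $vx$ is a non-edge if and only if some vertex $w$ that comes before $v$ is adjacent both to $x$ and to a vertex $z\in R(v)\setminus\{x\}$. Indeed, a non-edge has a witness, while for an edge $vzwx$ would be a four-cycle. The neighborhoods of earlier vertices are known, so this test can be carried out. Thus the description determines $G$.
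\end{proof}

\end{document}
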